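# Independent censoring forces the logarithm in the uniform rate of kernel regression under α-mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Kaplan–Meier weighted kernel estimator of a regression function. Suppose that the covariate–lifetime pairs and the censoring times form two independent stationary α-mixing sequences, and that censoring occurs in the region of interest. We prove that the uniform error exceeds $c\sqrt{\log n/(nh_n^d)}$ with probability tending to one. This holds for every such pair of sequences, with no rate of mixing. We assume bounded lifetimes with sufficient follow-up, a compactly supported kernel, a polynomial bandwidth, and bounded marginal and pair densities of the covariates. Neither hypothesis on the censoring can be dropped. Without them, for smooth models and a known censoring law, the best order of the stochastic error under the constraint $\alpha(n)\le e^{-\Lambda(n)}$ is $\sqrt{\Lambda(n)/(nh_n^d)}$, for regular $\Lambda$ between $3\log\log n$ and $o(\log n)$.

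**Keywords and phrases:** Censored data · Kernel estimator · Lower bound · Nonparametric regression · Strong mixing.

**Mathematics Subject Classification:** 62G08 · 62G20 · 62N02 · 60G10.

## 1. Introduction

Let $(X_i,Y_i)$ be a stationary sequence in which $X_i\in\mathbb R^d$ is a covariate and $Y_i$ is a lifetime with distribution function (df) $F$. Let $(C_i)$ be censoring times with df $G$. From $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=1\{Y_i\le C_i\}$, $1\le i\le n$, one wishes to recover $m(x)=\mathbb E(Y_1\mid X_1=x)$.

For independent observations, the uniform stochastic error of a kernel estimator with bandwidth $h_n$ obeys a law of the logarithm. See Stute [17] for densities, Einmahl and Mason [4] for regression, and Maillot and Viallon [11] for censored regression. The last of these is the earlier result closest to ours. For dependent uncensored data, precise descriptions of the uniform error were obtained by Neumann [13] and Liu and Wu [10], who require the dependence to decay at a specified rate. Under α-mixing the literature consists mainly of upper bounds, such as those of Hansen [9] and, with censoring, El Ghouch and Van Keilegom [5].

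Guessoum and Ould-Saïd [7] let the censoring times form a second mixing sequence, independent of the first. Under a polynomial mixing rate they state the upper bound $\sqrt{\log n/(nh_n^d)}+h_n$. Their Remark 3.2 sets it against a rate with $\log\log n$ in place of $\log n$. One may therefore ask whether *any* process in their model has a smaller logarithmic factor. A minimax bound cannot decide this, since it concerns only the least favourable process. A slowly mixing sequence might well use its memory to cancel its own large deviations.

We show that such cancellation is possible for one mixing sequence, but that two independent ones cannot cooperate to achieve it. By Theorem 3.1, as soon as censoring occurs, the factor $\log n$ is present however slowly the two sequences mix. To our knowledge, no lower bound of this kind was available without a mixing rate. By Theorem 4.1, if censoring is absent, or is independent of the data only at each fixed time, then $\log n$ can be replaced by $\log(1/\alpha(n))$, and for known $G$ by nothing smaller.

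The proof of Theorem 3.1 does not approximate the sample by an independent one. It reads the covariates forwards in time and the censoring times backwards. Lemma 5.6 adapts an argument of Rao and Yehudayoff [15] on inner products of independent sign vectors. The counting in Lemma 5.5 comes from order shattering, for which see Anstee *et al.* [1] and Pach *et al.* [14]. Lemma 5.1 is in the spirit of Turán's power sum method. The example of Theorem 4.1 uses stacks of instructions as in Diaconis and Fulton [3], a pruning step as in Raz and McKenzie [16], and the Csáki–Fischer tensorization of maximal correlation (see Bradley [2]).

Section 2 fixes the notation and Section 3 states the lower bound. Section 4 examines the two hypotheses on the censoring. All proofs are in Section 5.

## 2. Definition of estimators

Throughout, $(X_i,Y_i,C_i)_{i\in\mathbb Z}$ is strictly stationary and $C_1$ is independent of $(X_1,Y_1)$. The lifetime is bounded and $F$ is continuous. We assume $\bar G(\tau_F)>0$, where $\bar G=1-G$ and $\tau_F$ is the right endpoint of $F$. The variable $Z_i=\delta_iT_i/\bar G(T_i)$ is then bounded, and $\mathbb E(Z_i\mid X_i,Y_i)=Y_i$.

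The Kaplan–Meier estimator of $\bar G$ is
$$\bar G_n(t)=\prod_{s\le t}\Big(1-\frac{\#\{i\le n:T_i=s,\ \delta_i=0\}}{\#\{i\le n:T_i\ge s\}}\Big).$$
Given a kernel $K$, put $W_{in}(x)=K(\frac{x-X_i}{h_n})/\sum_{j\le n}K(\frac{x-X_j}{h_n})$, with $0/0=0$. The estimators of [7], for known and unknown $G$, are
$$\tilde m_n(x)=\sum_{i=1}^nW_{in}(x)Z_i,\qquad m_n(x)=\sum_{i=1}^nW_{in}(x)\frac{\delta_iT_i}{\bar G_n(T_i-)}.$$
We take the left limit to avoid dividing by zero at the largest observation.

**Definition 2.1** *For σ-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. We write $\alpha(n)$ when these σ-fields are generated by the triples $(X_i,Y_i,C_i)$ with $i\le0$ and with $i\ge n$.*

## 3. Assumptions and main result

Let $\mathcal C\subset\mathbb R^d$ be a closed cube with nonempty interior.

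**A1)** For some $\kappa>0$ and all large $n$, $n^{-1+\kappa}\le h_n^d\le n^{-\kappa}$.

**A2)** $K$ is a bounded probability density with compact support.

**A3)** $X_1$ has a density $\ell$ bounded on $\mathcal C$. The pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities on $\mathcal C^2$.

**A4)** $\alpha(n)\to0$.

**A5)** The sequences $(X_i,Y_i)_{i\in\mathbb Z}$ and $(C_i)_{i\in\mathbb Z}$ are independent.

**A6)** $\mathbb P(X_1\in\mathcal C,\ \delta_1=0)>0$.

**Remark 3.1** *Assumptions **A1**, **A3** and **A5** follow from those of [7]. Under **A5**, Assumption **A4** says only that $(X_i,Y_i)$ and $(C_i)$ are each strongly mixing. Unlike [7], we require compact support of $K$, but no smoothness of $K$, $\ell$ or $m$.*

**Theorem 3.1** *Under **A1–A6** there is $c>0$, depending on the process, $\mathcal C$, $K$ and $\kappa$, such that*
$$\mathbb P\Big\{\sup_{x\in\mathcal C}|m_n(x)-m(x)|\ge c\sqrt{\frac{\log n}{nh_n^d}}\Big\}\longrightarrow1.$$
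*The same holds for $\tilde m_n$.*

**Remark 3.2** *In particular, the inequality holds infinitely often almost surely. For $h_n\asymp(\log n/n)^{1/(d+2)}$ the lower bound has order $(\log n/n)^{1/(d+2)}$. Thus the rate in Remark 3.3 of [7] cannot be improved for a single process satisfying our assumptions. If $nh_n^{d+4}=o(\log n)$, the rate $\sqrt{\log\log n/(nh_n^d)}+h_n^2$ quoted in Remark 3.2 of [7] fails for all of them.*

**Remark 3.3** *The proof applies with any deterministic centring in place of $m$, so the lower bound is not an effect of bias.*

## 4. Study of the censoring assumptions

We now drop **A5** and **A6**, and keep the independence of $C_i$ and $(X_i,Y_i)$ at each fixed time. We use the following regularity conditions.

**B1)** On a closed cube $\mathcal D$ whose interior contains $\mathcal C$, the density $\ell$ is positive and $C^1$, and $m$ is Lipschitz. On $\mathcal D$, the law of $Y_1$ given $X_1=x$ is Hölder in $x$ for the total variation distance, and its variance is bounded away from zero.

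**B2)** $K$ satisfies **A2** and is Hölder on $\mathbb R^d$. Moreover $h_n^d=n^{-\kappa_1}(\log n)^{O(1)}$ with $0<\kappa_1<1$.

**B3)** For large $t$, the function $\Lambda(t)$ is nondecreasing, $\Lambda(t)\ge3\log\log t$, and $\Lambda(t)/\log t$ decreases to $0$.

**Theorem 4.1** *Fix a law of $(X_1,Y_1,C_1)$ as in Section 2, and assume **B1–B3**.*

*(a) There is a stationary sequence with this marginal law which satisfies **A3**, has $\alpha(n)\le e^{-\Lambda(n)}$ for large $n$, and for which*
$$\sup_{x\in\mathcal C}|\tilde m_n(x)-m(x)|=O\Big(\sqrt{\frac{\Lambda(n)}{nh_n^d}}+h_n\Big)\quad a.s.$$
*The same bound holds for $m_n$ if $G$ is constant on $[t_0,\tau_F]$ for some $t_0<\tau_F$. If $G(\tau_F)=0$, the sequence also satisfies **A5**.*

*(b) For every stationary sequence with this marginal law which satisfies **A3** and has $\alpha(n)\le e^{-\Lambda(n)}$ for large $n$, there is $c>0$ such that*
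$$\mathbb P\Big\{\sup_{x\in\mathcal C}|\tilde m_n(x)-m(x)|\ge c\sqrt{\frac{\Lambda(n)}{nh_n^d}}\Big\}\longrightarrow1.$$

**Remark 4.1** *With $\kappa_1>d/(d+2)$, part (a) shows that Theorem 3.1 becomes false if either **A5** or **A6** is removed. We do not claim part (b) for $m_n$ when censoring occurs.*

## 5. Proofs

The unindexed letters $c,C$ denote positive constants that may change. We write $p=h_n^d$.

We use the inequalities
$$|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad|\mathrm{Cov}(U,V)|\le8\alpha^{1/2}\|U\|_4\|V\|_4$$
for real variables, where $\alpha=\alpha(\sigma(U),\sigma(V))$; see [8, Appendix III]. We also use that strong mixing implies mixing in the ergodic sense [2, Section 2.5]. Hence all powers of the shift are ergodic, and the covariance between a bounded function of the process and its shifts tends to zero.

Tile $\mathcal C$, up to a boundary strip of width $O(h_n)$, by disjoint lattice cubes $Q_1,\dots,Q_M$, called *cells*, with centres $x_j$. Their side is a fixed multiple of $h_n$, chosen so that $K_j=K((x_j-\cdot)/h_n)$ vanishes off $Q_j$. Thus $M\asymp1/p$.

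### 5.1. Preliminary lemmas

**Lemma 5.1** *Let $s_1,\dots,s_M$ be real random variables and $\mathcal J\subset\{1,\dots,M\}$ a random set with $\mathbb P(|\mathcal J|\ge\beta M)\to1$, where $\beta>0$. Suppose that $N\to\infty$ and*
$$\mathbb E\Big|\frac1M\sum_{j\in\mathcal J}e^{\mathrm ils_j}\Big|^2\le Ce^{-5N}\qquad\text{for all integers }N\le l<2N.\tag{1}$$
*Then, with probability tending to one, at least $\beta9^{-N}M/8$ indices $j\in\mathcal J$ satisfy $|s_j|>1/8$.*

**Proof of Lemma 5.1:** Put
$$P(z)=\sum_{l=N}^{2N-1}\binom{2N-1}{l}z^l(1-z)^{2N-1-l}.$$
Its monomials have degrees in $[N,2N)$, and the absolute values of its coefficients sum to at most $9^N$. For $|s|\le1/8$, the binomial theorem gives $|1-P(e^{\mathrm is})|\le4^N8^{-N}\le1/2$.

Since $e^5>81$, Markov's inequality shows that, with probability tending to one, all the averages in (1) have modulus at most $\beta9^{-N}/4$. Then $|\sum_{j\in\mathcal J}P(e^{\mathrm is_j})|\le\beta M/4$. Let $B$ be the number of $j\in\mathcal J$ with $|s_j|>1/8$. Taking real parts gives $(\beta M-B)/2-9^NB\le\beta M/4$, which proves the claim. ∎

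**Lemma 5.2** *Assume **A1**, **A3** and **A4**. Let $U_j=\#\{i\le n:X_i\in Q_j\}$ and $\varepsilon_n=\alpha(\lfloor p^{-1/2}\rfloor)+\sqrt p+(np)^{-1}$. For some constant $A_0$,*
$$\max_j\mathbb E\big[U_j1\{U_j>A_0np\}\big]\le Cnp\,\varepsilon_n^{1/4}.$$

We call $Q_j$ *crowded* when $U_j>A_0np$.

**Proof of Lemma 5.2:** Cover $[1,n]$ by at most $2np$ consecutive intervals of length $\lceil1/p\rceil$. By **A3**, the number of visits to $Q_j$ in one interval has bounded second moment. Truncating it at level $t$ therefore costs at most $C/t$ in $L^1$. The sum of the truncated counts has mean at most $Cnp$ and variance at most $Ct^2(np)^2\varepsilon_n$. With $t=\varepsilon_n^{-1/4}$ and $A_0$ large, we obtain $\mathbb E(U_j-A_0np/2)_+\le Cnp\,\varepsilon_n^{1/4}$, which suffices. ∎

For a law of $(T,\delta)$, put $H(t)=\mathbb P(T\ge t)$, $H^0(t)=\mathbb P(T\le t,\delta=0)$ and $\Gamma(t)=\int_{(-\infty,t]}dH^0/H$. The product integral $\prod_{s\le t}(1-d\Gamma(s))$ equals $\bar G_n(t)$ for the empirical law. For the true law it equals $\bar G(t)$ when $t<\tau_F$.

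**Lemma 5.3** *Suppose that two laws satisfy $\|H_1-H_2\|_\infty\le\epsilon$ and $\|H_1^0-H_2^0\|_\infty\le\epsilon$. Whenever $H_1(t)>0$, their product integrals satisfy*
$$|\bar G_1(t-)-\bar G_2(t-)|\le C\epsilon\,(1+\Gamma_2(t))/H_1(t).$$

**Proof of Lemma 5.3:** We may assume $H_1(t)>\epsilon$. On $(-\infty,t]$,
$$d\Gamma_1-d\Gamma_2=\frac{d(H_1^0-H_2^0)}{H_1}+\frac{H_2-H_1}{H_1}\,d\Gamma_2.$$
Integration by parts gives $\sup_{s\le t}|\Gamma_1(s)-\Gamma_2(s)|\le\epsilon(2+\Gamma_2(t))/H_1(t)$. Duhamel's identity [6] reads
$$\bar G_2(t-)-\bar G_1(t-)=\int_{(-\infty,t)}\bar G_1(s-)\prod_{(s,t)}(1-d\Gamma_2)\;d(\Gamma_1-\Gamma_2)(s).$$
The integrand is a product of two monotone functions with values in $[0,1]$. A second integration by parts completes the proof. ∎

### 5.2. The lower bound under independent censoring

In this subsection **A1–A6** are in force. By **A6** there are $a$ and $c_0>0$ such that $G(a)>0$, the set $\{K\ge c_0\}$ has positive measure, and $\mathbb P(X_1\in\mathcal C,\,Y_1>a,\,|Y_1|\ge c_0)>0$. Say that time $i$ *hits* cell $j$ if
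$$K_j(X_i)\ge c_0,\qquad Y_i>a,\qquad|Y_i|\ge c_0.$$
The indicator of $\bigcup_j\{K_j\ge c_0\}$ converges weakly on $\mathcal C$ to a positive constant. Hence the probability that time $i$ hits some cell has a positive limit, which we denote by $4\beta_0$.

For an integer $q$, *block* $r$ consists of the times $3q(r-1)<i\le3qr$. Given $t\in(q,2q]$, its *marked time* is $t_r=3q(r-1)+t$. Put
$$\mathcal F_r=\sigma\big((X_i,Y_i):i\le3qr\big),\qquad\mathcal G_r=\sigma(C_i:i>3qr),$$
$$\nu_r=\sum_{i\in\text{block }r}\mathbb P(X_i\in\cdot\mid\mathcal F_{r-1}),\qquad\theta_r=\min\big\{\mathbb P(C_{t_r}\le a\mid\mathcal G_r),\ \mathbb P(C_{t_r}>\tau_F\mid\mathcal G_r)\big\}.$$
Let $J_r$ be the set of points of $\mathcal C$ with $\nu_r$-mass at least $1/4$. It has at most $12q$ elements.

**Lemma 5.4** *One can choose $q$ and $t$, independently of $n$, so that $\mathbb E\theta_1>0$ and $\mathbb P(X_t\in J_1)\le\beta_0$.*

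**Proof of Lemma 5.4:** For every $t\in(q,2q]$ we have $\mathbb E\theta_1\ge\min\{G(a),\bar G(\tau_F)\}-4\alpha(q)$. This is positive for large $q$.

Partition $\mathcal C$ into small cubes $D$. Let $a_D$ indicate that $D$ meets $J_1$, and let $b_D$ indicate that $D$ contains some $X_t$ with $q<t\le2q$. With independent fair signs $e_D$,
$$\sum_D\mathrm{Cov}(a_D,b_D)=\mathbb E_e\,\mathrm{Cov}\Big(\sum_De_Da_D,\sum_De_Db_D\Big)\le Cq\sqrt{\alpha(q)}.$$
Here we used the $L^4$ covariance inequality, Hölder's inequality, and the bounds $\mathbb E_e(\sum e_Da_D)^4\le3(12q)^2$ and $\mathbb E_e(\sum e_Db_D)^4\le3q^2$.

Let the mesh tend to zero. By **A3**, $\sum_D\mathbb Ea_D\,\mathbb Eb_D\to0$, and the covariates lying in $\mathcal C$ are almost surely distinct. Fatou's lemma gives $\sum_{q<t\le2q}\mathbb P(X_t\in J_1)\le Cq\sqrt{\alpha(q)}$. Take $q$ large and choose the best $t$. ∎

Fix such $q$ and $t$, and put $b=\lceil n/(3q)\rceil$. Partition the line into $O(n^3)$ intervals, open on the left and closed on the right, each of $F$-mass at most $n^{-3}$, with $a$ and $\tau_F$ among the endpoints. Write $y^\circ$ for the rank of the interval containing $y$. By **A5**, the event
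$$\Omega_n=\{Y_i^\circ\ne C_j^\circ\text{ for all }1\le i,j\le n\}$$
has probability at least $1-1/n$. On it, $\delta_i=1\{Y_i^\circ<C_i^\circ\}$.

Regard $B_r=(C_i^\circ)_{i\in\text{block }r}$ as a letter of a finite alphabet. Call the letter *low* if $C_{t_r}\le a$ and *high* if $C_{t_r}>\tau_F$. A *tree* with *free set* $\mathcal R\subset\{1,\dots,b\}$ is a map from $\sigma\in\{0,1\}^{\mathcal R}$ to words of length $b$ with two properties:

- the $r$th letter depends only on $(\sigma_s)_{s\ge r}$;
- for $r\in\mathcal R$, the $r$th letter is low if $\sigma_r=0$ and high if $\sigma_r=1$.

The *law of a tree* is the image of the uniform law of $\sigma$.

**Lemma 5.5** *There are $c_1>0$ and $\eta_n\to0$ with the following property. Let $I\subset\{1,\dots,n\}$ have at most $\lceil n^{1-\kappa/2}\rceil$ elements. Apart from a nonnegative remainder of mass at most $\eta_n$, the law of $B=(B_1,\dots,B_b)$ is a nonnegative combination of laws of trees. Each of these trees has $|\mathcal R|\ge c_1b$, and $(C_i^\circ)_{i\in I}$ is constant on it.*

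**Proof of Lemma 5.5:** For a set $A$ of words of length $r$, let $s(A)$ count the subsets of $\{1,\dots,r\}$ that are free sets of trees with values in $A$. Thus $s(\emptyset)=0$, and $s=1$ for the set consisting of the empty word. Let $A_v$ be the set of words which lie in $A$ once the letter $v$ is appended.

A free set for $A_v$ is a free set for $A$. If $\mathcal R$ is a free set for both $A_v$ and $A_{v'}$, with $v$ low and $v'$ high, then $\mathcal R\cup\{r\}$ is also a free set for $A$. Hence
$$s(A)\ge s(A_v)\ \text{ for all }v,\qquad s(A)\ge s(A_v)+s(A_{v'})\ \text{ for }v\text{ low and }v'\text{ high}.$$

Now let $A$ consist of words of length $b$. Let $s_r$ be the value of $s$ on the set of words which lie in $A$ once $B_{r+1},\dots,B_b$ are appended. The two inequalities give $\mathbb E(s_{r-1}\mid\mathcal G_r)\le(1-\theta_r)s_r$. Since $s_b=s(A)$ and $s_0=1\{B\in A\}$,
$$s(A)\ge\mathbb E\Big[1\{B\in A\}\exp\sum_{r\le b}\theta_r\Big].\tag{2}$$

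Put $\eta_n=n^{-1}+\mathbb P(\sum_{r\le b}\theta_r<b\,\mathbb E\theta_1/2)$. It tends to zero by the ergodic theorem. Suppose $\mathbb P(B\in A)\ge\eta_n$, and split $A$ into $e^{o(n)}$ parts according to $(C_i^\circ)_{i\in I}$. By (2), one part has at least $\exp(b\,\mathbb E\theta_1/2-o(n))$ free sets. For $c_1$ small and $n$ large, this exceeds the number of subsets of size less than $c_1b$. So $A$ contains a tree of the required kind.

Start from the law of $B$. Find such a tree in the support, and subtract the largest multiple of its law that leaves a nonnegative measure. The support strictly decreases. Repeat until the support $A$ of what remains satisfies $\mathbb P(B\in A)<\eta_n$. ∎

The next lemma is where the two directions of time meet.

**Lemma 5.6** *Let $\mathcal H_0\subset\dots\subset\mathcal H_b$ be a filtration. For each $\sigma\in\{0,1\}^{\mathcal R}$, let $\zeta_r(\sigma)$ be a real $\mathcal H_r$-measurable variable which depends on $\sigma$ only through $(\sigma_s)_{s\ge r}$. For $r\in\mathcal R$, let $\Delta_r$ be its increment when $\sigma_r$ goes from $0$ to $1$. Suppose that there are events $O_r,V_r\in\mathcal H_r$ such that, for all $\sigma$,*

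- *$\Delta_r=0$ on $O_r$;*
- *$v\le|\Delta_r|\le\pi$ and $\mathbb P(O_r\mid\mathcal H_{r-1})\ge1/3$ on $V_r$.*

*If $E$ is an event, not depending on $\sigma$, on which $\sum_{r\in\mathcal R}1_{V_r}\ge L$, then*
$$\mathbb E_\sigma\Big|\mathbb E\Big[1_E\exp\Big(\mathrm i\sum_r\zeta_r(\sigma)\Big)\Big]\Big|^2\le e^{-v^2L/30},$$
*where $\mathbb E_\sigma$ denotes the uniform average over $\sigma$.*

**Proof of Lemma 5.6:** Put $\psi_b=\mathbb P(E\mid\mathcal H_b)$ and $\psi_{r-1}=\mathbb E(e^{\mathrm i\zeta_r}\psi_r\mid\mathcal H_{r-1})$. Then $\psi_r$ depends on $\sigma$ only through $(\sigma_s)_{s>r}$.

Let $r\in\mathcal R$ and fix $(\sigma_s)_{s>r}$. Primes denote a conditionally independent copy given $\mathcal H_{r-1}$. Expanding the square gives
$$\frac12\sum_{\sigma_r=0,1}|\psi_{r-1}|^2\le\mathbb E\Big(|\psi_r||\psi_r'|\,\Big|\cos\frac{\Delta_r-\Delta_r'}2\Big|\ \Big|\ \mathcal H_{r-1}\Big).$$
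By symmetry and $2|\psi_r||\psi_r'|\le|\psi_r|^2+|\psi_r'|^2$, we may replace $|\psi_r||\psi_r'|$ by $|\psi_r|^2$. On $V_r\cap O_r'$ the absolute value of the cosine is at most $1-v^2/10$. Integrating out the copy, we find that $\Psi_r=\mathbb E_\sigma|\psi_r|^2$ satisfies
$$\Psi_{r-1}\le\mathbb E\big(\Psi_r\,(1-v^21_{V_r}/30)\mid\mathcal H_{r-1}\big).$$
For $r\notin\mathcal R$, Jensen's inequality gives the same with $V_r=\emptyset$. Hence $\mathbb E\Psi_0\le\mathbb E[\psi_b^2\exp(-v^2\sum_r1_{V_r}/30)]$. Finally, $0\le\psi_b\le1$, and $\psi_b$ vanishes unless $\sum_r1_{V_r}\ge L$. ∎

The Kaplan–Meier weights depend on the whole sample, and no rate is available for their convergence to $1/\bar G$. We therefore compare them with weights computed from a small subsample. Let $I$ be a list of $\lceil n^{1-\kappa/2}\rceil$ independent uniform indices in $\{1,\dots,n\}$, independent of the data.

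**Lemma 5.7** *There is a function $w:\mathbb R\to[1,n^{\kappa/24}]$, determined by $(Y_i^\circ,C_i^\circ)_{i\in I}$, such that with probability tending to one*
$$\sum_{i\le n}\delta_i\big|1/\bar G_n(T_i-)-w(Y_i)\big|\le n^{1/2+3\kappa/8}.$$

**Proof of Lemma 5.7:** We first show that
$$\max_{i:\,\delta_i=1}\log\big(1/\bar G_n(T_i-)\big)=o_{\mathbb P}(\log n).\tag{3}$$
Condition on the lifetimes. For $0\le j\le\log_2n$, let $y_j$ be the $2^j$th largest lifetime, and give the next $y_j$ the value $-\infty$. Let $d_j$ count the censored observations in $(y_{j+1},y_j)$. Almost surely these intervals contain all censored observations. Fewer than $2^{j+1}$ lifetimes exceed $y_{j+1}$, so **A5** gives $\mathbb E\sum_j2^{-j}d_j\le2$.

Put $g=\bar G(\tau_F)/2$. Call $j$ *good* if at least $g2^j$ of the $2^j$ subjects with the largest lifetimes have $C_i>\tau_F$. By Chebyshev's inequality, $j$ is bad with probability at most $C2^{-j}(1+\sum_{1\le k<2^j}\alpha(k))$. This tends to zero as $j\to\infty$, so the number of bad indices is $o_{\mathbb P}(\log n)$.

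If $S$ subjects outlast $d'$ censored observations, the Kaplan–Meier factors of the latter have product at least $S/(S+d')$. A good index $j$ thus contributes at most $d_j/(g2^j)$ to the logarithm in (3). A maximal run $j_0+1,\dots,j_0+k$ of bad indices contributes at most
$$\log\frac{2^{j_0+k+1}}{g2^{j_0}}\le k\log(4/g).$$
When $j_0=-1$, we use here that subject $i$ outlasts the observations entering $\bar G_n(T_i-)$. This proves (3).

On $\Omega_n$, replacing every value $y$ by $y^\circ$ leaves the weights of the uncensored observations unchanged, because the factors within one interval telescope. Let $\bar G^*$ be the Kaplan–Meier estimator of the rounded subsample, and put
$$w(y)=1/\max\{\bar G^*(y^\circ-),\,n^{-\kappa/24}\}.$$
Apply Lemma 5.3 to the empirical laws of the rounded sample and the rounded subsample. Given the data, the subsample is i.i.d., so the Dvoretzky–Kiefer–Wolfowitz inequality gives $\epsilon=O_{\mathbb P}(n^{-1/2+\kappa/4})$. Also $\Gamma_2\le1+\log n$ and $\sum_i1/H_1(T_i^\circ)\le n(1+\log n)$. In view of (3), the sum in the lemma is $O_{\mathbb P}(n^{\kappa/12}\,n^{1/2+\kappa/4}\log^2n)$. ∎

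**Proof of Theorem 3.1:** Take $w$ from Lemma 5.7 for $m_n$, and $w=1/\bar G$ for $\tilde m_n$. Put $N=\lfloor(\kappa/20)\log n\rfloor$ and
$$S_j=\sum_{i\le n}K_j(X_i)\big(Y_iw(Y_i)1\{Y_i^\circ<C_i^\circ\}-m(x_j)\big).$$
We claim that, with probability tending to one,
$$\text{at least }c\,9^{-N}M\text{ uncrowded cells satisfy }|S_j|\ge c\sqrt{Nnp}.\tag{4}$$

By **A5** and Lemma 5.5, we may fix $I$ and replace the law of $B$ by the law of one of the trees, provided that our estimates are uniform in $I$ and in the tree. Then $\sigma$ is independent of $(X_i,Y_i)_{i\in\mathbb Z}$. The function $w$ is determined by $\Xi=(Y_i^\circ)_{i\in I}$ and does not depend on $\sigma$. Put $\mathcal H_r=\mathcal F_r\vee\sigma(\Xi)$ and
$$\lambda_{rj}=\mathbb P(\text{some covariate of block }r\text{ lies in }Q_j\mid\mathcal H_{r-1}).$$
Call $r\in\mathcal R\setminus\{b\}$ *useful for $j$* if $t_r$ hits cell $j$, no other covariate of the block lies in $Q_j$, and $\lambda_{rj}\le1/3$.

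*Step 1: many blocks are useful.* We combine four facts.

1. By Chebyshev's inequality, $t_r$ hits some cell for $(4\beta_0+o_{\mathbb P}(1))|\mathcal R|$ values of $r\in\mathcal R$.
2. The indicators $1\{X_{t_r}\in J_r\}$ form a stationary sequence, not depending on $n$, whose covariances tend to zero. By Lemma 5.4 and Chebyshev's inequality, their sum over $\mathcal R$ is at most $(\beta_0+o_{\mathbb P}(1))|\mathcal R|$.
3. Two covariates of a block share a cell with probability $O(p)$. The probability that $X_{t_r}\notin J_r$ and $X_{t_r}$ lies in a cell of $\nu_r$-mass at least $1/4$ also tends to zero, since the cells shrink.
4. Let $D_r$ be the total variation distance between the conditional laws of $(X_i,Y_i)_{i\in\text{block }r}$ given $\mathcal H_{r-1}$ and given $\mathcal F_{r-1}$. By Pinsker's inequality and the chain rule, $2\sum_r\mathbb ED_r^2$ is at most the entropy of $\Xi$, which is $o(n)$. So $D_r>1/12$ for only $o_{\mathbb P}(n)$ blocks.

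Since $\lambda_{rj}\le\nu_r(Q_j)+D_r$, at least $2\beta_0|\mathcal R|\ge cn$ blocks are useful for some cell, with probability tending to one.

By Lemma 5.2, the crowded cells contain $o_{\mathbb P}(n)$ observations. Every other cell has at most $A_0np$ useful blocks. Let $\mathcal J$ be the set of uncrowded cells with at least $c_2np$ useful blocks. It follows that, for suitable constants $c_2,\beta>0$, we have $\mathbb P(|\mathcal J|\ge\beta M)\to1$. The set $\mathcal J$ does not depend on $\sigma$.

*Step 2: characteristic functions.* For cells $j,k$, let $O_r$ be the event that block $r$ visits neither of them. Let $V_r$ be the event that $r$ is useful for $j$, that block $r$ does not visit $Q_k$, and that $\lambda_{rk}\le1/3$. Put
$$E_{jk}=\Big\{j,k\in\mathcal J,\ \sum_r1_{V_r}\ge c_2np/2\Big\}.$$
A block visits at most $3q$ cells, and $\sum_k\lambda_{rk}\le3q$. So a block that is useful for $j$ fails to satisfy $V_r$ for at most $12q$ values of $k$. By double counting, for each $j\in\mathcal J$ the event $E_{jk}$ holds for all but at most $24q$ indices $k\in\mathcal J$.

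Let $0<u\le C\sqrt{N/(np)}$, and let $\zeta_r(\sigma)$ be the contribution of block $r$ to $u(S_j-S_k)$. On $O_r$ we have $\Delta_r=0$. On $V_r$, changing $\sigma_r$ from $0$ to $1$ turns observation $t_r$ from censored to uncensored, so
$$\Delta_r=uK_j(X_{t_r})Y_{t_r}w(Y_{t_r}).$$
By **A1**, $c_0^2u\le|\Delta_r|\le\pi$ for large $n$. On $V_r$ we also have $\mathbb P(O_r\mid\mathcal H_{r-1})\ge1-\lambda_{rj}-\lambda_{rk}\ge1/3$. Lemma 5.6 therefore gives
$$\mathbb E\Big|\frac1M\sum_{j\in\mathcal J}e^{\mathrm iuS_j}\Big|^2\le\frac{24q}M+\max_{j\ne k}\big|\mathbb E\,1_{E_{jk}}e^{\mathrm iu(S_j-S_k)}\big|\le\frac{24q}M+e^{-cnpu^2}.$$
Since $1/M\le Cn^{-\kappa}$, condition (1) holds for $s_j=AS_j/\sqrt{Nnp}$ if the constant $A$ is large. Lemma 5.1 proves (4).

*Step 3: conclusion.* Let $\hat S_j=(m_n(x_j)-m(x_j))\sum_{i\le n}K_j(X_i)$. The cells are disjoint, so Lemma 5.7 gives $\sum_j|\hat S_j-S_j|\le Cn^{1/2+3\kappa/8}$ with probability tending to one. By **A1**, at most $Cn^{-\kappa/8}M$ cells then have $|\hat S_j-S_j|>\sqrt{np}$. This number is $o(9^{-N}M)$, because $(\log9)/20<1/8$.

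By (4), some uncrowded cell therefore has $|\hat S_j|\ge c\sqrt{np\log n}$. For this cell, $\sum_iK_j(X_i)\le\|K\|_\infty A_0np$, and the result for $m_n$ follows. For $\tilde m_n$, the corresponding $\hat S_j$ equals $S_j$ on $\Omega_n$. ∎

### 5.3. The lower bound in terms of the mixing rate

**Proof of Theorem 4.1(b):** By **B3**, the quantity $\varepsilon_n$ of Lemma 5.2 is $O((\log n)^{-3})$ and at most $e^{-c\Lambda(n)}$. For $j\ne k$, put
$$\xi_i=K_j(X_i)(Z_i-m(x_j))-K_k(X_i)(Z_i-m(x_k)),\qquad\chi_L(u)=\big|\mathbb Ee^{\mathrm iu(\xi_1+\dots+\xi_L)}\big|^2,$$
and $v_L=1-\chi_L$. Deleting $\lfloor p^{-1/2}\rfloor$ consecutive terms changes a sum with probability $O(\sqrt p)$. The covariance inequality thus gives, for all $u$,
$$\chi_{L+L'}(u)\le\chi_L(u)\chi_{L'}(u)+C\varepsilon_n.\tag{5}$$
We have $v_L(u)=\mathbb E[1-\cos u(S-S')]$, where $S,S'$ are independent copies of the sum. Hence $v_L(u/2)\ge v_L(u)/4$, and (5) yields
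$$v_L(u)\ge v\ge0\quad\Longrightarrow\quad v_{4L}(u/2)\ge v-v^2-C\varepsilon_n.\tag{6}$$

By **B1**, $\mathbb E\xi_1^2\ge cp$. Let $L_0=\lfloor c_3/p\rfloor$ with $c_3$ small. Keep only the event that the first copy visits $Q_j\cup Q_k$ exactly once and the second never does. By **A3**, for small $|u|$,
$$v_{L_0}(u)\ge cu^2L_0(cp-CL_0p^2)\ge c_4u^2.$$

Suppose $1\le npu^2\le\log^2n$. Choose $0\le r\le\log n$ so that $v=c_44^ru^2$ lies between $1/(16\log n)$ and $1/(4\log n)$. Start from $v_{L_0}(2^ru)\ge v$ and apply (6) $r$ times. This gives $v_L(u)\ge v/2$ for $L=4^rL_0\le Cv/(pu^2)$. Iterating (5),
$$\chi_n(u)\le(1-v/2)^{\lfloor n/L\rfloor}+C\varepsilon_n/v\le e^{-cnpu^2}+C\varepsilon_n^{2/3}.$$

Take $N=\lfloor\log(1/\varepsilon_n)/15\rfloor$ and $\mathcal J=\{1,\dots,M\}$, and put $s_j=A(Nnp)^{-1/2}\sum_{i\le n}K_j(X_i)(Z_i-m(x_j))$. For large $A$, condition (1) holds. By Lemma 5.1, a proportion at least $c9^{-N}\ge c\varepsilon_n^{1/6}$ of the cells have $|s_j|>1/8$, with probability tending to one. By Lemma 5.2, only a proportion $O_{\mathbb P}(\varepsilon_n^{1/4})$ are crowded. An uncrowded cell with $|s_j|>1/8$ gives the result. ∎

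### 5.4. The example

Give $\{\pm1\}^{\mathbb N}$ the uniform measure. For a word $Q$ of length $k$, put $e_Q(\omega)=\omega(k+1)1\{\omega\text{ begins with }Q\}$. We call $k$ the *depth*. Fix $\lambda>1$ and $A_1\ge400$, and set
$$n_k=2^{\lambda k},\qquad R_k=\lceil e^{A_1\Lambda(n_k)}\rceil.$$

**Lemma 5.8** *Assume **B3**. Suppose that, for each large $k$, the words of length $k$ are divided into groups. Suppose that each group carries at most $R_k^D$ test functions, with $D$ fixed, each a linear combination of the $e_Q$ of that group. Then there is a stationary sequence $(\omega_i)$ in $\{\pm1\}^{\mathbb N}$ with the following properties.*

*(i) Each $\omega_i$ is uniform, and the pairs $(\omega_i,\omega_j)$, $i\ne j$, have densities at most $2$.*

*(ii) If $I$ is finite and $|g|\le1/5$, then $\mathbb E\exp\sum_{i\in I}g(\omega_i)\le(\mathbb Ee^{5g(\omega_1)})^{|I|/5}$.*

*(iii) Almost surely, for all large $k$, all test functions $\varphi$ of depth $k$ and all $n\in[n_k/R_k,\,n_kR_k]$,*
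$$\Big|\sum_{i\le n}\varphi(\omega_i)\Big|\le C\sqrt{n\log R_k}\,\|\varphi\|_2.$$

*(iv) Its mixing coefficients satisfy $\alpha(q)\le e^{-\Lambda(q)}$ for large $q$.*

By Chernoff's method, (ii) gives Bernstein's inequality for every bounded centred $f$:
$$\mathbb P\Big\{\Big|\sum_{i\in I}f(\omega_i)\Big|>C\big(\sqrt{|I|y}\,\|f\|_2+y\|f\|_\infty\big)\Big\}\le2e^{-y}.\tag{7}$$

**Proof of Lemma 5.8:** *Step 1: segments and batches.* Fix a depth $k\ge k_0$, with $k_0$ large, and a group. Write
$$R=R_k,\qquad L=n_k/R^6,\qquad\mu=2^{-k}L,\qquad\Delta=\lceil R^2\sqrt\mu\rceil.$$
By **B3**, $R\ge k^2$, and $\mu$ exceeds any fixed power of $R$. Call an event *negligible* if its probability is at most $2^{Ck}e^{-cR}$. Normalize each test function $\sum c_Qe_Q$ so that $\sum c_Q^2=1$.

A *segment* consists of a duration $t\ge1$, geometric with mean $L$, and one *stack* for each word $Q$ of the group. Each stack holds $\lceil2^{-k}t\rceil+2\Delta$ independent fair signs, and we call this number the *height* of the segment. Let $\Pi$ be the law of a segment. The *score* of a run of consecutive segments, for a given test function, is $\sum_Qc_Q\times(\text{sum of the signs in its }Q\text{-stacks})$.

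Call $J$ *admissible* if $4R^7\le J\le R^9$. Let $\mathcal E_J^0$ be the finite set of strings of $J$ segments such that:

- every duration is at most $LR$, and the total duration is at least $2n_kR$;
- every run of total height $s$ has all its scores at most $A_2\sqrt{s\log R}$ in absolute value.

For $A_2$ large, the geometric tail bounds and Hoeffding's inequality give $\Pi^J(\mathcal E_J^0)\ge1-R^{-200}$.

Put $\eta=1/(8R^9)$. Let $\mathcal E_J$ be the largest subset of $\mathcal E_J^0$ at every point of which its own conditional probability is

- at least $1/4$ given the durations;
- at least $\eta$ given the first $a$ segments, and at least $\eta$ given the last $a$ segments, for $0\le a<J$.

A largest subset exists because these requirements are stable under unions. To estimate its measure, start from $\mathcal E_J^0$. Whenever an atom of one of these $2J+1$ partitions meets the current set in a positive proportion below its threshold, delete the intersection. Each atom is used at most once, and ends up in the complement of the final set. The thresholds sum to at most $1/2$, so the deleted mass is at most half the mass of that complement. Hence $\Pi^J(\mathcal E_J)\ge1-2R^{-200}$.

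Let $E_s$ integrate out segment $s$. Put $\varsigma=R^{-9}$ and
$$w_J=\prod_{s\le J}\big((1-\varsigma)\mathrm{Id}+\varsigma E_s\big)1_{\mathcal E_J}.$$
The operator is positive and commutes with the conditional expectations above. Therefore
$$w_J\le4\,\mathbb E(w_J\mid\text{durations}),\qquad\eta w_J\le\mathbb E(w_J\mid\text{first }a\text{ segments}),\qquad w_J\ge\varsigma E_sw_J,\tag{8}$$
and likewise for the last $a$ segments. Moreover, $w_J$ is invariant under reversal of all signs and under permutations within any stack.

A *batch* is a random string with law proportional to $(1-R^{-8})^Jw_J\Pi^J$ on admissible $J$. It can be generated by drawing a string from some $\mathcal E_J$ and then resampling each segment from $\Pi$ with probability $\varsigma$.

*Step 2: the sequence.* For every depth $k\ge k_0$ and every group, independently, cover $\mathbb Z$ by a stationary renewal sequence of batches. Take also independent fair *reserve* signs, one for each time and depth. The first $k_0$ signs of $\omega_i$ are reserve signs.

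Suppose that the first $k$ signs are defined at all times. Time $i$ *visits* the word $Q$ formed by its first $k$ signs. Within each segment of the group of $Q$, the visitors of $Q$ take their next sign from the $Q$-stack, from the top and in order of time. If the stack overflows, the remaining visitors use their reserve signs. This defines a stationary sequence.

We describe the batch covering time $0$. Let $a$ and $a'$ be the numbers of its segments before and after the current one. Let the current segment contain $t'\ge1$ times $\le0$ and $t''\ge0$ times $>0$. Define a reference law $\hat{\mathbb P}$ as follows:

- $a$ and $a'$ are independent, with weights $g_a=R^{-8}(1-R^{-8})^a$;
- the current segment is biased by its duration and has a uniformly marked time;
- the other segments are independent with law $\Pi$.

Under $\hat{\mathbb P}$, the variables $t'$ and $t''$ are independent. The true law has density $w/\hat{\mathbb E}w$, where $w=w_{a+a'+1}$ if $a+a'+1$ is admissible and $w=0$ otherwise. By the Cauchy–Schwarz inequality,
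$$\hat{\mathbb E}(1-w\mid a,a')\le2R^{-100}\ \text{ for admissible pairs},\qquad\text{and hence}\quad\hat{\mathbb E}(1-w)\le C/R.\tag{9}$$

*Step 3: properties (i) and (ii).* Condition on the first $k$ signs at all times. By sign symmetry, each next sign is fair, and two of them are uncorrelated unless they come from the same batch. On the event that they do, their product has mean zero under $\hat{\mathbb P}$. By (9), their correlation is thus at most $C/R_k$ in absolute value. The pair densities are bounded by $\prod_{k\ge k_0}(1+C/R_k)\le2$, which proves (i).

Condition further on all segment and batch boundaries at depth $k$. The batches are then independent. By (8), the signs of each have a symmetric law with density at most $4$ relative to fair signs. For a linear form $S=\sum_ea_ee$ in these signs,
$$\mathbb Ee^S=\mathbb E\cosh S\le1+4\big(e^{\sum a_e^2/2}-1\big)\le\exp\Big(2\sum_ea_e^2\Big).\tag{10}$$
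By independence, the final bound holds for linear forms in all signs of depth $k$.

Let $g^{(k)}=\frac15\log\mathbb E(e^{5g}\mid\text{first }k\text{ signs})$ under the uniform measure. Write $g^{(k+1)}=u+v\,\omega(k+1)$, where $u,v$ depend on the first $k$ signs and $|v|\le1/5$. Then $g^{(k)}=u+\frac15\log\cosh5v\ge u+2v^2$. By (10), $\mathbb E\exp\sum_{i\in I}g^{(k)}(\omega_i)$ is nonincreasing in $k$. Letting $k\to\infty$ gives (ii).

By (7), the following holds outside a negligible event, within any given time range of length $2^{O(k)}$:
$$\text{every interval of length }t\le LR\text{ has }2^{-k}t\pm(\Delta-1)\text{ visitors of every }Q.\tag{11}$$

*Step 4: property (iii).* Consider the batch covering time $1$ and the next batch. Outside a negligible event, each has at most $R$ resampled segments, and these have durations at most $LR$ and scores at most $R\sqrt{2\mu}$. Biasing by duration preserves negligibility, by the Cauchy–Schwarz inequality. The segments that were replaced obey the same bounds, by the definition of $\mathcal E_J^0$. Each batch therefore lasts at least $n_kR$, and the two cover $[1,n]$.

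In one batch, take the run of segments contained in $[1,n]$. Before resampling, it had duration at most $n+LR^2\le2n$ and height at most $3n2^{-k}$. Its score is therefore at most
$$A_2\sqrt{3n2^{-k}\log R}+3R^2\sqrt\mu.$$

The sum $\sum_{i\le n}\varphi(\omega_i)$ differs from the scores of the two runs by the signs read in at most two incomplete segments and by the unread signs of the complete ones. By (11), there are at most $CR\mu$ such signs for each $Q$. By (10), the difference is at most $CR\sqrt\mu$ outside a negligible event. Now $R^5\mu\le n2^{-k}$ and $\|\varphi\|_2=2^{-k/2}$. A union bound over groups, test functions and $n$, followed by the Borel–Cantelli lemma, gives (iii).

*Step 5: maximal correlation within one group.* Let $x$ consist of $a$, the $a$ preceding segments, $t'$, and the top $\lfloor2^{-k}t'\rfloor+\Delta$ signs of each current stack. Let $y$ consist of $a'$, the $a'$ following segments, $t''$, and the bottom $\lfloor2^{-k}t''\rfloor+\Delta$ signs of each current stack. These parts of the stacks are disjoint, so $x$ and $y$ are independent under $\hat{\mathbb P}$.

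Put $u(x)=\hat{\mathbb E}(w\mid x)$ and $v(y)=\hat{\mathbb E}(w\mid y)$. Under the true law, the squared maximal correlation of $x$ and $y$ is at most their $\chi^2$-information, so
$$\rho(x,y)^2\le\hat{\mathbb E}\big[w^2/(uv)\big]-1.$$
The last two inequalities of (8) give $u(x)\ge g_{a'}\varsigma\eta w$ and $v(y)\ge g_a\varsigma\eta w$. Hence $w^2/(uv)\le64R^{36}/(g_ag_{a'})$ everywhere.

Call $x$ *exceptional* if $\hat{\mathbb E}(w\mid x,a')<1-1/R$ for some $a'$ that forms an admissible pair with $a$. Define exceptional $y$ in the same way. By (9), each has probability at most $2R^{-90}$ given $(a,a')$. There are at most $R^{18}$ admissible pairs, so exceptional values contribute $O(R^{-36})$ to the expectation.

Let $\bar g_a$ be the sum of $g_{a'}$ over the $a'$ admissible with $a$. The remaining values contribute at most
$$(1-1/R)^{-2}\Big(\sum_{a<R^9}g_a/\bar g_a\Big)^2\le1+C/R.$$
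Indeed, $\bar g_a\ge1-C/R$ for $a\le R^9/2$, while the larger values of $a$ have total weight at most $e^{-R/2}$ and satisfy $\bar g_a\ge R^{-8}$. Thus $\rho(x,y)\le CR^{-1/2}$. By independence, this remains true if we add all earlier batches to $x$ and all later batches to $y$.

*Step 6: property (iv).* We use two known results.

- If the σ-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then $\alpha(\bigvee\mathcal A_j,\bigvee\mathcal B_j)\le\sum\alpha(\mathcal A_j,\mathcal B_j)$ and $\rho(\bigvee\mathcal A_j,\bigvee\mathcal B_j)=\sup\rho(\mathcal A_j,\mathcal B_j)$. Also $4\alpha\le\rho$. See [2, Sections 1 and 5].
- If $S_r$ is a sum of $r$ independent copies of an integer variable $\Theta$, then $d_{TV}(S_r,S_r+1)\le[r(1-d_{TV}(\Theta,\Theta+1))]^{-1/2}$. See [12, Corollary 1.6].

Call depth $k$ *shallow* if $n_k\le q^{1/100}$, and *deep* otherwise.

There are $O(\log q)$ shallow depths. Outside an event of probability $O(1/q)$, every shallow segment meeting $[q/2,q]$ lasts at most $\sqrt q$. The shallow signs at times $\ge q$ are then determined by the segments beginning after $q/2$ and by reserve signs at positive times. Those at times $\le0$ are determined by the batches begun by time $0$ and by reserve signs at times $\le0$.

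The duration $\Theta$ of a batch satisfies $\mathbb E\Theta^2\le n_k^3$. Since its first segment is resampled with probability $\varsigma$, it also satisfies $1-d_{TV}(\Theta,\Theta+1)\ge1/n_k$. The first renewal after $0$ occurs by time $q^{1/8}$, except with probability $Cn_k^3q^{-1/8}$. For any two such starting times, the second result above lets us couple the renewals $\lceil\sqrt q\rceil$ batches later, and before time $q/2$, except with probability $Cn_k^3q^{-1/8}$. So the α-coefficient between the two collections is at most $Cn_k^3q^{-1/8}$ for each shallow group. The sum over all shallow groups is $O(q^{-1/20})$.

At deep depths, change the reading rule in the segment containing time $q$: if a stack does not overflow, its visitors at times $\ge q$ read from the bottom. Given the earlier signs and the boundaries, this permutes the entries of each stack in a fixed way. By permutation invariance and induction on the depth, the law of $(\omega_i)$ is unchanged.

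Outside negligible events, the deep segments containing $0$ or $q$ last at most $LR$ and satisfy (11). Then, in each deep group, times $\le0$ use only $x$ and times $\ge q$ use only $y$. Let $k_1$ be the first deep depth. Step 5 and the first result above give
$$\alpha(q)\le Cq^{-1/20}+CR_{k_1}^{-1/2}+\sum_{k\ge k_1}2^{Ck}e^{-cR_k}.$$
By **B3**, $R_{k_1}\ge e^{A_1\Lambda(q)/100}\ge e^{4\Lambda(q)}$ and $\Lambda(q)=o(\log q)$. This proves (iv). ∎

**Proof of Theorem 4.1(a):** Let $(U,V)$ be uniform on $[0,1]^d\times[0,1]$. By **B1** and successive conditional quantile transforms, we can write $X=\Phi(U)$, where $\Phi$ is bi-Lipschitz from a box onto $\mathcal D$ and sends the rest of $[0,1]^d$ outside $\mathcal D$. Let $Z$ be the conditional $V$-quantile of $Z_1$ given $X_1=X$, and put $z(U,V)=Z-m(X)$.

The function $z$ is bounded, monotone in $v$, and has mean zero in $v$. On the box it satisfies $\int|z(u,v)-z(u',v)|\,dv\le C\|u-u'\|^\gamma$. We take $\gamma\in(0,1]$ to be a Hölder exponent of $K$ as well.

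Choose an integer $j_0$ with $1-1/j_0>\kappa_1$. Use every $j_0$th sign of $\omega$ as a binary digit of $V$, and the other signs cyclically as digits of the coordinates of $U$. A word of length $k$ confines $U$ to a box with sides of order $\rho_k=2^{-k(1-1/j_0)/d}$. Put $\lambda=(1-1/j_0)/\kappa_1$, so that $\rho_k^d=n_k^{-\kappa_1}$.

For $x\in\mathcal C$ and small $h$, let $f=f_{x,h}=z(U,V)K((x-\Phi(U))/h)$. Let $P_k$ be conditional expectation given the first $k$ signs, and put $d_k=P_{k+1}-P_k$. If $\rho_k\ge h$, then
$$\|P_kf\|_2^2\le\|P_kf\|_\infty\|f\|_1\le Ch^d(h/\rho_k)^d.$$
If $\rho_k\le h$, the regularity of $K$ and $z$ gives
$$\|f-P_kf\|_2^2\le C\|f-P_kf\|_1\le Ch^d\big((\rho_k/h)^\gamma+2^{-k/j_0}\big).$$
Hence, for some $\gamma'>0$,
$$\|d_kf_{x,h}\|_2\le Ch^{d/2}\min(\rho_k/h,\,h/\rho_k)^{\gamma'}.\tag{12}$$

Group the words of length $k$ according to the lattice cube of side $\rho_kR_k$ that contains the lower corner of their box. As test functions, take the restrictions to each group of $d_kf_{x,h}$, for $(x,h)$ in a grid of mesh $\rho_kR_k^{-1-1/\gamma}$ in $\mathcal C\times[\rho_k/R_k,\rho_kR_k]$. Each $d_kf_{x,h}$ is nonzero on $O(1)$ groups, and each group receives at most $R_k^D$ nonzero test functions.

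Lemma 5.8 now provides a sequence $(X_i,Z_i)$. Draw $(Y_i,C_i)$ from its conditional law given $(X_i,Z_i)$, using independent auxiliary variables. The resulting sequence has the required marginal law and mixing rate, and satisfies **A3**. By Jensen's inequality, (ii) and (7) extend to functions of $(X_i,Y_i,C_i)$. If $G(\tau_F)=0$, then $Z_i=Y_i$, and the $C_i$ are i.i.d. and independent of the covariates and lifetimes.

Let $\mathcal K_n=\{k:|\log(n_k/n)|\le A_3\log\log n\}$ and $f=f_{x,h_n}$. For $A_3$ large, (12) and **B2** give $\sum_{k\notin\mathcal K_n}\|d_kf\|_2\le\sqrt p/\log n$. Take $A_1$ large in terms of $A_3$. Then, for $k\in\mathcal K_n$, both $n/n_k$ and $h_n/\rho_k$ lie in $[1/R_k,R_k]$, and $\log R_k\le C\Lambda(n)$.

Let $f_k$ correspond to the grid point of depth $k$ nearest to $(x,h_n)$, so that $\|f-f_k\|_2\le C\sqrt p/R_k$. By (iii) and (12), almost surely for large $n$ and all $x\in\mathcal C$,
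$$\Big|\sum_{i\le n}\sum_{k\in\mathcal K_n}d_kf_k(\omega_i)\Big|\le C\sqrt{np\,\Lambda(n)}.$$

The remainder $f-\sum_{k\in\mathcal K_n}d_kf_k$ is centred, is bounded by $C\log n$, and has $L^2$ norm at most $C\sqrt p/\log n$. Apply (7) with $y=\log^2n$, for $x$ in a sufficiently fine grid of polynomial size. By the Hölder continuity of $K$,
$$\sup_{x\in\mathcal C}\Big|\sum_{i\le n}K\Big(\frac{x-X_i}{h_n}\Big)(Z_i-m(X_i))\Big|=O\big(\sqrt{np\,\Lambda(n)}\big)\quad a.s.$$
In the same way, (7) shows that $\inf_{x\in\mathcal C}\sum_iK((x-X_i)/h_n)\ge cnp$ for large $n$. Since $m$ is Lipschitz and $K$ has compact support, $\sum_iW_{in}(x)(m(X_i)-m(x))=O(h_n)$. This proves the bound for $\tilde m_n$.

Finally, suppose that $G$ is constant on $[t_0,\tau_F]$. Then so is $\bar G_n$, almost surely. By (7) on a grid of quantiles, the empirical versions of $H$ and $H^0$ converge uniformly at rate $\sqrt{\log n/n}$ almost surely. Lemma 5.3, applied up to a point of $(t_0,\tau_F)$, gives $\sup_{x\in\mathcal C}|m_n(x)-\tilde m_n(x)|=O(\sqrt{\log n/n})$ almost surely. This is of smaller order than the bound for $\tilde m_n$. ∎
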